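\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H^1}
\newcommand{\LL}{\mathcal L}
\newcommand{\Wn}{\overline W_n}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}\Large\bf Condensation of Optimal Point Allocations\\ on Transport Networks\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A measure with $n$ atoms is added to two given measures so as to minimize their $q$-Wasserstein distance. For every $q>1$ and any two distinct measures of equal mass and compact support, we prove that the normalized minimizers converge, along subsequences, to a multiple of $\theta^{1+1/q}\HH$, where $\theta$ is the flux of an optimal branched network. This remains true when all networks have infinite cost. For diffuse measures and $q\ge d/(d-1)$ we also find the asymptotics of the minimal distance and the limit density of the atoms.
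\end{abstract}

\section{Introduction}
In the networks of Gilbert [G] and Xia [X] the cost of a channel is a concave power of its flux, so masses prefer to travel together. The Wasserstein distances offer no such reward. Wolansky [W1] found that the first theory can nevertheless be recovered from the second, by allocating a large number of intermediate points. For general background see [BCM].

Throughout, $d\ge2$, $q>1$ and
$$\alpha:=1/q,\qquad a:=1-1/d,\qquad q_c:=d/(d-1).$$
We are given positive measures $\lambda^\pm$ on $\R^d$ of equal mass and compact support, and set $\lambda:=\lambda^+-\lambda^-$. A signed measure $\nu$ is \emph{balanced} if $\int d\nu=0$. Its total variation is $\|\nu\|$, and $W_1(\nu):=W_1(\nu^+,\nu^-)$.

\begin{definition}
A \emph{graph} $G$ is a finite family of oriented segments $e=[x_e,y_e]$ with real weights $g_e$. We put $\theta_e:=|g_e|$ and
$$\partial G:=\sum_e g_e(\delta_{x_e}-\delta_{y_e}),\qquad M(G):=\sum_e|e|\theta_e^\alpha,\qquad M_1(G):=\sum_e|e|\theta_e .$$
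It is a \emph{forest} if its edges and their endpoints form no cycle (crossings are ignored). For a balanced $\nu$ with finitely many atoms,
$$D(\nu):=\min\{M(G)\ ;\ \partial G=\nu\}.$$
For general $\lambda$, the cost $D(\lambda)$ is the infimum of $\liminf D(\lambda_k^+-\lambda_k^-)$ over finitely atomic $\lambda_k^\pm\rightharpoonup\lambda^\pm$ of fixed mass and uniformly bounded support.
\end{definition}

The cost $D$ is subadditive. If $\nu$ has $N$ atoms, the minimum is attained by an \emph{optimal forest} with at most $2N$ vertices, lying in the convex hull of the atoms [X, BCM].

Let $\mathcal B^{+,n}$ be the set of positive measures with at most $n$ atoms, and
\begin{equation}\label{Wn}
\Wn:=\inf_{\mu\in\mathcal B^{+,n}}W_q(\mu+\lambda^+,\mu+\lambda^-).
\end{equation}

\begin{theorem}[{[W1]}]\label{old}
If $\lambda^\pm$ have finitely many atoms, then $n^{1-1/q}\,\Wn\to D(\lambda)$, and the graphs of the optimal plans converge along subsequences to optimal graphs.
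\end{theorem}

What do the minimizers of (\ref{Wn}) do for general measures? For $q<q_c$ the cost $D$ is finite and weakly continuous [X], and the limit formula extends easily (Remark~\ref{easy}). For $q\ge q_c$, however, no network of finite cost joins a point to the Lebesgue measure on a cube [DS, BCM], while (\ref{Wn}) still has minimizers. This range contains the quadratic distance $W_2$ in every dimension. The borderline case $q=d=2$ is the exponent used for river basins [CFMB].

We show that the minimizers select an optimal network in all cases. The approximation and stability theorems of [OS, CDM], the quantization theorem of [PP] and the further limit theorems of [W2] concern networks of finite cost. In the range above, the leading order of the cost cannot identify the network, because any fixed closed loop can be added to a plan without changing it. Our argument uses exact minimality instead, by exchanging points between different parts of the plan.

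\section{Main results}
We call the atoms of $\mu$ \emph{relays}. A plan $\gamma$ from $\mu+\lambda^+$ to $\mu+\lambda^-$ is a distribution of \emph{hops} $[x,y]$. Each hop starts in $\lambda^+$ or at a relay, and ends in $\lambda^-$ or at a relay. Conversely, suppose that a distribution of hops sends out $\lambda^+$, delivers $\lambda^-$, and is such that each relay sends as much as it receives. Then it is a plan of this kind, with $\mu(\{z\})$ the mass passing through $z$. We call it an \emph{allocation}. Its cost is $\int|x-y|^qd\gamma$.

\begin{definition}
An \emph{optimal allocation} $(\mu_n,\gamma_n)$ is an allocation with at most $n$ relays and cost $\Wn^q$, in which no relay sends mass to itself. Its \emph{flux} is the current $T_n:=\int[x,y]\,d\gamma_n$. Its hops from relay to relay form a graph $G_n$. The other hops are called \emph{outer}.
\end{definition}

Mass which a relay sends to itself is arbitrary and plays no role. It is excluded in [W1] as well.

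\begin{lemma}\label{exist}
Optimal allocations exist. For each of them $G_n$ is a forest, contained in any closed cube which supports $\lambda^\pm$.
\end{lemma}

\begin{definition}
A \emph{network} is a rectifiable $1$-current of finite mass, that is, a vector measure $T=\vec\theta\,\HH|_\Gamma$ with $\Gamma$ countably rectifiable and $\vec\theta$ integrable and tangent to $\Gamma$. We write $\partial T:=\operatorname{div}T$, $\theta_T:=|\vec\theta|$ (zero outside $\Gamma$), $M(T):=\int\theta_T^\alpha d\HH$ and $M_1(T):=\int\theta_Td\HH$. The network is \emph{optimal} if
\begin{equation}\label{opt}
\int\left(\theta_{T+Z}^\alpha-\theta_T^\alpha\right)d\HH\ge0
\end{equation}
for every network $Z$ with $\partial Z=0$ and $M(Z)<\infty$.
\end{definition}

The integrand is at most $\theta_Z^\alpha$ in absolute value, so (\ref{opt}) makes sense even if $M(T)=\infty$. If $M(T)<\infty$, it says that $T$ minimizes $M$ among all networks with the same boundary.

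\begin{theorem}\label{th1}
Let $q>1$ and $\lambda\neq0$. Every sequence of optimal allocations with $n\to\infty$ has a subsequence along which $T_n$ converges weakly to an optimal network $T$ with $\partial T=\lambda$, and
\begin{equation}\label{cond}
\frac{\mu_n}{\|\mu_n\|}\ \rightharpoonup\ \frac{\theta_T^{1+1/q}\,\HH}{\int\theta_T^{1+1/q}d\HH}\ .
\end{equation}
If $D(\lambda)<\infty$, then $M(T)<\infty$.
\end{theorem}

The exponent reflects the spacing of the relays. On a channel of flux $\theta$ each relay has mass $\theta$, and the gaps turn out to be proportional to $\theta^{-1/q}$.

Next let $f$ be the density of the absolutely continuous part of $\lambda$, and put
$$p:=\frac d{d+q},\qquad I:=\int|f|^pdx,\qquad \pi_n:=\frac1n\sum_{z\in\operatorname{spt}\mu_n}\delta_z .$$

\begin{theorem}\label{th2}
Let $q>q_c$. There is $c_{q,d}\in(0,\infty)$ such that, whenever $\lambda^\pm$ are mutually singular and $I>0$,
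$$n^{1/d}\,\Wn\to c_{q,d}\,I^{1/q+1/d},\qquad \pi_n\rightharpoonup I^{-1}|f|^pdx .$$
\end{theorem}

\begin{theorem}\label{th3}
Let $q=q_c$. There is $\kappa_d\in(0,\infty)$ such that, whenever $I>0$,
$$\frac{n^{1/d}\,\Wn}{\log n}\to\kappa_dI,\qquad \pi_n\rightharpoonup I^{-1}|f|^pdx .$$
If, moreover, $\lambda$ has a bounded and locally constant density outside a compact set $\Sigma$ of upper box dimension less than $d$, then
\begin{equation}\label{loglog}
n^{1/d}\,\Wn=\kappa_dI\,(\log n-\log\log n)+O(1).
\end{equation}
\end{theorem}

\begin{remark}
Take $q=2$, let $\lambda^+$ be uniform on a ball, and let $\lambda^-$ be a point mass. Then the \emph{points} of $\mu_n$ fill the ball uniformly, while the \emph{mass} of $\mu_n$ condenses on a one-dimensional set. We do not claim that $T$ is unique, and we do not compute $c_{q,d}$ or $\kappa_d$.
\end{remark}

\section{Auxiliary results}
By scaling we assume that $\lambda^\pm$ have mass $1/2$ and are supported in $Q_0:=[0,1)^d$. In this section the constants $c,C>0$ depend only on $d$ and $q$, unless indicated otherwise.

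We shall use the following consequence of [CFM, Cor.~1.3]:
\begin{equation}\label{cfm}
D(\partial Y)\le M(Y)\quad\text{for every network $Y$ with finitely atomic boundary.}
\end{equation}
We also use the subdivision of [W1]. Given a graph $H$ and $n'>0$, cut each edge into $\lceil n'\theta_e^\alpha|e|/M(H)\rceil$ equal hops. This takes at most $n'$ relays besides the vertices, and the cost of the hops is at most
\begin{equation}\label{sub}
M(H)^q\,(n')^{1-q}.
\end{equation}

The first lemma rests on Xia's dyadic construction. Part (a) is close to the estimates in [MS].

\begin{lemma}\label{dy}
Let $\nu$ be balanced, with at most $N$ atoms, in a closed cube of side $\ell$.
\begin{description}
\item{(a)} $D(\nu)\le C(\ell N^a)^{1-\alpha}W_1(\nu)^\alpha$.
\item{(b)} If $\alpha<a$, then $D(\nu)\le C\ell N^{a-\alpha}\|\nu\|^\alpha$.
\item{(c)} If $\alpha=a$ and the atoms lie on the boundary or at the centre of the cube, then $D(\nu)\le C\ell\|\nu\|^\alpha$.
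\end{description}
\end{lemma}
\begin{proof}
Let the cube be $[0,1]^d$. Subdivide $z+[-2,2)^d$ dyadically, where $z\in[0,2)^d$, and send the mass $\nu(Q)$ from the centre of each subcube $Q$ to the centre of its parent. If $N_h$ cubes of side $h$ contain atoms, H\"older's inequality gives
\begin{equation}\label{dyadic}
D(\nu)\le C\sum_h h\,N_h^{1-\alpha}\Big(\sum_{Q\text{ of side }h}|\nu(Q)|\Big)^\alpha .
\end{equation}
We have $N_h\le C\min(N,h^{-d})$, which gives (b). In case (c), $N_h\le Ch^{1-d}$. For (a), choose $z$ uniformly at random. The cubes of side $h$ separate $x$ from $y$ with probability at most $C|x-y|/h$, so the inner sum has mean at most $CW_1(\nu)/h$. Now use Jensen's inequality and $\sum_h\big(h\min(N,h^{-d})\big)^{1-\alpha}\le CN^{a(1-\alpha)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{exist}]
The outer hops have total mass at most $1$, and the graph $G$ of the other hops satisfies $\|\partial G\|\le1$. The cost is affine in the amount of flux pushed around a cycle of $G$, until some edge vanishes. We may therefore minimize over forests, whose weights are at most $1$. We may also project the relays on $\overline Q_0$. A minimizer now exists by compactness.

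An optimal $G_n$ has no pair of opposite edges. Suppose that it has a cycle, directed or not. Pushing a small flux $t$ of either sign around it must leave the cost unchanged. So, for all small $t$, the gradient of the cost with respect to each relay vanishes. Let $v$ be an extreme point of the convex hull of the cycle, with neighbours $u\ne u'$ on the cycle. Differentiating the gradient at $v$ with respect to $t$ gives
$$|v-u|^{q-2}(v-u)=\pm|v-u'|^{q-2}(v-u').$$
Thus $u=u'$ or $v=(u+u')/2$, and both are impossible.

Finally, if a relay lies outside the cube, some hop leaves the cube. Projection shortens that hop and lengthens none, contradicting optimality.
\end{proof}

The boundary of the outer hops is $\lambda-\partial G_n$. If their cost is $w_0$, then
\begin{equation}\label{outer}
W_1(\lambda-\partial G_n)\le M_1(T_n-G_n)\le w_0^\alpha\le\Wn .
\end{equation}
Moving all the mass step by step along a cubic lattice shows that $\Wn^q\le Cn^{-(q-1)/d}$. In particular,
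\begin{equation}\label{crude}
\Wn\log n\to0 .
\end{equation}

In [W1] the graph $G_n$ consists of a bounded number of chains of constant flux. For general measures it may branch at every relay. As a substitute for the chains we use a standard partition of trees (compare [F]).

\begin{lemma}\label{spine}
Let $G$ be a forest with $\|\partial G\|\le A$, and let $h>0$. There are at most $2A/h$ oriented paths $P$ in $G$, which meet only at common endpoints, and numbers $\varphi_P$, with the following properties.
\begin{description}
\item{(i)} Each edge outside these paths has $\theta_e\le h$.
\item{(ii)} If $e\in P$ is oriented along $P$, then $\varphi_P$ lies between $0$ and $g_e$, and $|g_e-\varphi_P|\le h$.
\item{(iii)} The edges outside these paths which touch one of them have total weight at most $A$. Each of them touches the paths at one end only.
\end{description}
\end{lemma}
We call these paths the \emph{$h$-spines}.
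\begin{proof}
Root each component and proceed from the leaves. Mark a vertex $v$ if the $|\partial G|$-mass of $v$ and of its descendants not yet cut off by a mark exceeds $h$. At most $A/h$ vertices are marked. Mark also all their lowest common ancestors. This at most doubles the number.

Delete the marked vertices, keeping the open edges. Each remaining connected piece has $|\partial G|$-mass at most $h$ and is adjacent to at most two marked vertices, one above and one below. If there are two, the path between them is a spine. A spine is determined by its lower end, which bounds their number.

Any other edge cuts off a subset of its piece, and its weight is at most the mass of that subset. This proves (i). It also proves (iii), since the subsets cut off by those edges are disjoint. The weights $g_e$ along a spine differ by at most the mass of the piece. Let $\varphi_P$ be the point of $[\min_Pg_e,\max_Pg_e]$ nearest to $0$.
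\end{proof}

For the rest of this section fix an optimal allocation with $G_n$ nonempty. For a relay $v$, let $\rho_v(r)$ be the mass of the hops longer than $r$ which start or end at $v$. Define $\tau=\tau_n$ by
$$\tau^q:=\sup_{v,\,r>0}r^q\rho_v(r).$$
Then $0<\tau\le\Wn$, and $\theta_e^\alpha|e|\le\tau$ for each edge. For a family of hops at $v$ of total mass $b$, the integral of (length)$^{q-1}$ is at most
$$\int_0^\infty(q-1)r^{q-2}\min(b,\tau^qr^{-q})\,dr=q\tau^{q-1}b^\alpha .$$
Hence, for $k\ge1$ and $m>0$, lengthening each of these hops by at most $k\tau m^{-\alpha}$ raises the cost by at most
\begin{equation}\label{move}
Ck^q\tau^q\big((b/m)^\alpha+b/m\big).
\end{equation}

In the next two lemmas $0<h\le m$, and we consider any family of $h$-spines of $G_n$, all with $|\varphi_P|>m$. Let
$$U:=\sum_P\varphi_PP,\qquad N:=\text{the number of edges of }U,\qquad w:=\sum_{e\in U}\theta_e|e|^q,$$
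where $\theta_e$ is the weight in $G_n$. For $e\in P$ put $s_e:=|\varphi_P|^\alpha|e|$. Then $M(U)=\sum s_e$, $s_e\le\tau$ and $|e|\le\tau m^{-\alpha}$. For an interior vertex $v$ of a spine, let $b_v$ be the mass of the hops at $v$ other than its two spine edges. Lemma~\ref{spine}(iii) and the bound on the outer hops give $\sum b_v\le2$.

The following exchange of a single point is modelled on an argument from quantization theory [Gr].

\begin{lemma}\label{space}
If $N\ge C/h$, then $M(U)\ge cN\tau$.
\end{lemma}
\begin{proof}
Choose $v_0$ and $r$ with $r^q\rho_{v_0}(r)\ge\tau^q/2$. For some $R=2^jr$, the hops at $v_0$ with length in $(R,2R]$ have mass at least $c\tau^qR^{-q}$. A fixed fraction of them are all incoming or all outgoing, and have their other end in one ball $B(y,\eps R)$ with $R<|y-v_0|\le2R$. Route these hops through a new relay at $(v_0+y)/2$. If $\eps=\eps(q)$ is small, each is replaced by two shorter hops, and the cost drops by at least $c_0\tau^q$, where $c_0=c_0(d,q)>0$.

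Now let $v$ be an interior vertex of a spine of $U$ whose spine edges $e,e'$ do not contain $v_0$. There are at least $N-C/h$ such vertices. Remove $v$ by merging it with the other end of $e$. There are again at most $n$ relays, so this must cost at least $c_0\tau^q$. The first step lengthened no hop at $v$, so (\ref{move}) still applies. Since $\theta_{e'}\le2|\varphi_P|$, we obtain
$$c_0\tau^q\le2(s_e+s_{e'})^q+C\tau^q\big((b_v/m)^\alpha+b_v/m\big).$$
Thus $s_e+s_{e'}\ge c\tau$ unless $b_v\ge cm$. The latter happens for at most $C/m$ vertices. Summing over the others proves the lemma.
\end{proof}

The next lemma is the main step. Its error is small relative to the cost $w$ of the spines, however small $w$ may be compared with $\Wn^q$.

\begin{lemma}\label{rebuild}
For each $\delta\in(0,1]$ there are $\eta(\delta)\in(0,1]$ and $C_\delta$ such that, if $h=\eta(\delta)m$ and $N\ge C_\delta/m$, then $M(U)\ge cN\tau$ and
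$$M(U)^q\le wN^{q-1}\le(1+\delta)\,D(\partial U)^q .$$
\end{lemma}
\begin{proof}
We take $C_\delta$ so large that Lemma~\ref{space} applies. The first inequality of the display is H\"older's. Together they give $w\ge cN\tau^q$.

Fix an integer $k>2$ and cut the spines into at most $N/k+2/h$ blocks of at most $k$ consecutive edges. Subtract $U$ from $G_n$. Then merge the interior vertices of each block with its first vertex. This frees at least $N-N/k-2/h$ relays.

Each block becomes a single edge of weight at most $h=\eta m$. As $\theta_e>m$ on $U$, these edges together cost at most $\eta k^{q-1}w$. The other hops at the merged vertices are lengthened by at most $k\tau m^{-\alpha}$. By (\ref{move}) and H\"older's inequality, this costs at most
$$Ck^q\tau^q\big(N^{1-\alpha}m^{-\alpha}+m^{-1}\big)\le Ck^q(Nm)^{-\alpha}w .$$

The relays are now out of balance by exactly $\partial U$, since the endpoints of the spines were not moved. We restore the balance with an optimal forest for $\partial U$. It has at most $C/h$ vertices. If $Nm$ is large in terms of $k$ and $\eta$, at least $(1-2/k)N$ free relays remain to subdivide it. By (\ref{sub}) and the optimality of the allocation,
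$$w\le\big(\eta k^{q-1}+Ck^q(Nm)^{-\alpha}\big)w+D(\partial U)^q\big((1-2/k)N\big)^{1-q}.$$
Choose $k$ large, then $\eta$ small, and then $C_\delta$ large.
\end{proof}

\begin{lemma}\label{tail}
For $n\ge2$ and $0<m\le1$, the edges of $G_n$ satisfy
$$\sum_{\theta_e>m}|e|\le C\Big(m^{-a}+\frac{\Wn}m\Big),\qquad \sum_{\theta_e\le m}\theta_e|e|\le C\big(m^{1/d}+\Wn\log n\big),$$
$$\tau\sum_{\theta_e\le m}\theta_e\le C\big(m^\alpha+\Wn\log n\big).$$
\end{lemma}
\begin{proof}
Let $L(m)$ and $N(m)$ be the total length and the number of the edges with $m<\theta_e\le2m$. Put
$$\beta(m):=m^{1/d}+\Wn\min(1,nm)^{1-\alpha},\qquad X:=\sup_{m>0}\frac{mL(m)}{\beta(m)}<\infty .$$
Given $m\le1$, take $h=\eta(1)m/2$ and form $U$ from the $h$-spines with $m/2<|\varphi_P|\le2m$. They contain all edges with $m<\theta_e\le2m$, and only edges with $m/2<\theta_e\le4m$. Hence
$$W_1(\partial U)\le M_1(U)\le CX\beta(m).$$
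We apply Lemma~\ref{rebuild} with $\delta=1$ and with $m/2$ in place of $m$.

If $N$ is below the threshold of that lemma, then $mN(m)\le C\min(1,nm)$. H\"older's inequality gives $mL(m)\le(2mN(m))^{1-\alpha}\Wn\le C\beta(m)$.

Otherwise, that lemma and Lemma~\ref{dy}(a) give
$$m^\alpha L(m)\le CM(U)\le CD(\partial U)\le Cm^{-a(1-\alpha)}\big(X\beta(m)\big)^\alpha .$$
Since $m^{1/d}\le\beta(m)$, it follows that $mL(m)\le CX^\alpha\beta(m)$.

Thus $X\le C+CX^\alpha$, and so $X\le C$. In the second case we also have $\tau N(m)\le CM(U)\le Cm^{\alpha-1}\beta(m)$. Since $\beta(m)\le C$ and $\tau\le\Wn$, in both cases
$$mL(m)\le C\beta(m),\qquad \tau mN(m)\le Cm^\alpha+C\Wn\min(1,nm).$$
Sum these bounds over dyadic ranges of the weights.
\end{proof}

\section{Proof of Theorem~\ref{th1}}
Since $\lambda\ne0$, (\ref{outer}) and (\ref{crude}) show that $G_n$ is nonempty for large $n$.

\medskip\noindent{\it Step 1: the limit network.}
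Let $m$ be a small power of $2$. Put $\delta:=m^4$ and $h:=\eta(\delta)m$, and form $U_n$ from all the $h$-spines with $|\varphi_P|>m$. Its edges have $\theta_e>m$, and all other edges have $\theta_e\le2m$. By Lemma~\ref{tail}, (\ref{outer}) and (\ref{crude}), for large $n$,
\begin{equation}\label{approx}
M(U_n)\le\operatorname{length}(U_n)\le Cm^{-a},\qquad M_1(T_n-U_n)\le Cm^{1/d}.
\end{equation}
For small $m$ this implies $M(U_n)\ge M_1(U_n)\ge W_1(\lambda)/2$. The number of edges $N\ge M(U_n)/\tau_n$ therefore tends to infinity, and Lemma~\ref{rebuild} applies. In particular,
$$\bar s_n:=M(U_n)/N\in[c\tau_n,\tau_n].$$

By a diagonal argument we choose a subsequence along which $T_n\rightharpoonup T$ and, for each $m$, the following hold. The number of spines of $U_n$ is constant. Their weights and lengths converge to $\varphi_i$ and $L_i$. Their constant speed parametrizations on $[0,1]$ converge uniformly to Lipschitz curves $\omega_i$. Finally, $\bar s_n/\tau_n\to c_m\in[c,1]$.

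Then $U_n$ converges weakly to the network $U^m:=\sum_i\varphi_i[\omega_i]$, and
\begin{equation}\label{mass}
M_1(T-U^m)\le Cm^{1/d}.
\end{equation}
As a limit in mass of networks, $T$ is a network. Since $\partial T_n=\lambda$, we have $\partial T=\lambda$.

\medskip\noindent{\it Step 2: optimality.}
By Lemma~\ref{dy}(a), $D(\partial U_n-\partial U^m)\to0$. By Lemma~\ref{rebuild}, $M(U_n)\le(1+\delta)D(\partial U_n)$. Passing to the limit and using (\ref{cfm}) and (\ref{approx}), we get
\begin{equation}\label{chain}
D(\partial U^m)\le M(U^m)\le\sum_i|\varphi_i|^\alpha L_i\le D(\partial U^m)+Cm^3 .
\end{equation}
If $\partial Z=0$ and $M(Z)<\infty$, then $M(U^m+Z)\ge D(\partial U^m)$ by (\ref{cfm}). Hence
$$\int\left(\theta_{U^m+Z}^\alpha-\theta_{U^m}^\alpha\right)d\HH\ge-Cm^3 .$$
The integrand is dominated by $\theta_Z^\alpha$. The bounds (\ref{mass}) are summable over $m$, so the densities of $U^m$ converge $\HH$-almost everywhere to that of $T$. Letting $m\to0$ gives (\ref{opt}).

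\medskip\noindent{\it Step 3: the spacing of the relays.}
Up to a measure of mass at most $1$, $\mu_n$ is the sum of the weights $\theta_e$ placed at the starting points $x_e$ of the hops $e\in G_n$. Write $\varphi_e:=\varphi_P$ for $e\in P$. By Lemma~\ref{tail},
$$\Big\|\bar s_n\mu_n-\bar s_n\sum_{e\in U_n}|\varphi_e|\delta_{x_e}\Big\|\le\tau_n+\tau_n\sum_{\theta_e\le2m}\theta_e+hM(U_n)\le C(m^\alpha+m^{1/d})+o(1).$$
Lemma~\ref{rebuild} and $D(\partial U_n)\le M(U_n)$ give $\sum s_e^q\le w\le(1+\delta)N\bar s_n^q$. Apply the inequality
$$t^q-1-q(t-1)\ge c\min\big(|t-1|,|t-1|^2\big),\qquad t\ge0,$$
to $t=s_e/\bar s_n$ and sum over $e$. The linear terms cancel, and the Cauchy--Schwarz inequality yields
$$\sum_{e\in U_n}|s_e-\bar s_n|\le C\sqrt\delta\,M(U_n)\le Cm .$$
The lengths of the edges of $U_n$ tend to zero uniformly, so
$$\sum_{e\in U_n}|\varphi_e|s_e\delta_{x_e}\ \rightharpoonup\ \sigma^m:=\sum_i|\varphi_i|^{1+\alpha}(\omega_i)_\#(L_i\,dt).$$
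It follows that $\tau_n\mu_n$ is bounded. Along a further subsequence it has a weak limit $\mu_*$, and for each $m$,
\begin{equation}\label{mustar}
\|c_m\mu_*-\sigma^m\|\le C(m^\alpha+m^{1/d}).
\end{equation}

\medskip\noindent{\it Step 4: identification of $\mu_*$.}
We must show that the spines lose little length and hardly overlap in the limit. Let $k_i(x):=\#\omega_i^{-1}(x)$ and $k:=\sum k_i$. By the area formula, $(\omega_i)_\#(|\omega_i'|dt)=k_i\HH$. Also $\theta_{U^m}\le\sum k_i|\varphi_i|$, with equality almost everywhere on $\{k=1\}$. By (\ref{chain}),
$$\sum_i|\varphi_i|^\alpha\int_0^1(L_i-|\omega_i'|)\,dt+\int\Big(\sum_ik_i|\varphi_i|^\alpha-\theta_{U^m}^\alpha\Big)d\HH\le Cm^3 .$$
Both integrands are nonnegative. We have $m\le|\varphi_i|\le1$, and $x^\alpha+y^\alpha-(x+y)^\alpha\ge(2-2^\alpha)m^\alpha$ for $x,y\ge m$. Therefore
\begin{equation}\label{overlap}
\sum_i\int_0^1(L_i-|\omega_i'|)\,dt+\int_{\{k\ge2\}}k\,d\HH\le Cm^2 .
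\end{equation}
In particular $\int(\theta_{U^m}-1)_+d\HH\le Cm^2$, so $\theta_T\le1$ almost everywhere by (\ref{mass}).

Let $\psi(t):=t^\alpha\min(t,1)$. This function is Lipschitz and satisfies $\psi(t)\le t$. By (\ref{overlap}), $\|\sigma^m-\psi(\theta_{U^m})\HH\|\le Cm^2$. By (\ref{mass}), $\psi(\theta_{U^m})\HH$ converges in total variation to $\psi(\theta_T)\HH=\theta_T^{1+\alpha}\HH$, which is finite and nonzero. Since $c_m\in[c,1]$, (\ref{mustar}) shows that $\mu_*$ is a positive multiple of this measure. This proves (\ref{cond}).

\medskip\noindent{\it Step 5: the case $D(\lambda)<\infty$.}
We claim that $n^{1-\alpha}\Wn\le2D(\lambda)$. By the triangle inequality, $\Wn$ is continuous in $\lambda^\pm$ with respect to $W_q$. It is therefore enough to treat atomic measures.

Take an optimal forest, of cost $D=D(\lambda)$, and subdivide it into edges of cost at most $D/n$. Proceeding from the leaves, mark a vertex when the edges below it which are not yet cut off cost more than $D/n$. At most $n$ vertices are marked, and each remaining piece $K$ has $M(K)\le2D/n$. Put relays at the marks, decompose the flow into paths, and let each path cross each piece in a single hop.

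The length of this hop is at most $\sum_{e\in K}|e|1_{\{e\in\text{path}\}}$. By Minkowski's inequality on the space of paths, the hops in $K$ cost at most $M(K)^q$. The total is at most $D(2D/n)^{q-1}$, which proves the claim.

Since $G_n$ has fewer than $n$ edges, H\"older's inequality gives
$$M(U_n)\le M(G_n)\le n^{1-\alpha}\Wn\le2D(\lambda).$$
Hence $M(U^m)\le2D(\lambda)$, and $M(T)<\infty$ by Fatou's lemma.\qed

\section{Proof of Theorems~\ref{th2} and \ref{th3}}
The \emph{cost measure} of an allocation is obtained by spreading the cost of each hop uniformly along its segment. From now on the constants may depend on $\lambda^\pm$.

\begin{proof}[Proof of Theorem~\ref{th2}]
We follow the scheme used for Zador's quantization theorem [GL, BJR]. The new point is that the relays have to be connected. Here $\alpha<a$. For $r>0$ and an allocation with any number of relays, put
$$\LL_r:=r^{-q}\,(\text{cost})+r^d\,(\text{number of relays}).$$
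Let $\nu$ be balanced, of bounded mass and support, with at most $\eps r^{-d}$ atoms. Subdivide its optimal forest with $n'=\eps^{a-\alpha}r^{-d}$. By Lemma~\ref{dy}(b) and (\ref{sub}), this transports $\nu$ and contributes to $\LL_r$ at most
\begin{equation}\label{connect}
C(\eps+\eps^{a-\alpha}).
\end{equation}

\noindent{\it The cell problem.}
For a positive measure $\rho$ on $[0,R]^d$, let $H_R(\rho)$ be the infimum of (cost) $+$ (number of relays) over the allocations which carry $\rho$ to an arbitrary measure on the boundary. Decomposition into paths shows that $H_R$ is monotone. Moreover,
\begin{equation}\label{HR}
|H_R(\rho)-H_R(\rho')|\le C_R\|\rho-\rho'\|,\qquad H_R(\rho)\le C_R\big(1+\|\rho\|^{d/(d+q-1)}\big).
\end{equation}
For the first bound, send the excess mass directly to the boundary. For the second, move the mass along a lattice of spacing $\min(1,\|\rho\|^{-1/(d+q-1)})$.

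Let $F(R):=H_R(dx)$. Stop the paths which start in a subcube when they first meet its boundary. The stopped paths use only the relays inside the subcube, and their cost is at most the cost measure of its interior. Hence $F(R')\ge\lfloor R'/R\rfloor^dF(R)$, and
$$\lim_{R\to\infty}R^{-d}F(R)=\sup_RR^{-d}F(R)=:c_* .$$
We have $c_*\ge F(1)>0$. Also $c_*<\infty$: send the Lebesgue measure on $Q_0$ to a lattice of spacing $r$, and from there to a corner using (\ref{connect}). By scaling, $H_R(t\,dx)=F(Rt^{1/(d+q)})$. Therefore
\begin{equation}\label{cell}
R^{-d}H_R(t\,dx)\le c_*t^p,\qquad \lim_{R\to\infty}R^{-d}H_R(t\,dx)=c_*t^p .
\end{equation}

Cover $\overline Q_0$ by a grid of cubes of side $Rr$ whose faces carry no mass. Let $\rho^\pm_{r,x}$ be the restriction of $\lambda^\pm$ to the cube containing $x$, with lengths divided by $r$ and masses by $r^d$. By Lebesgue's differentiation theorem, $\rho^\pm_{r,x}$ converges in total variation to the constant density $f^\pm(x)$ as $r\to0$, for almost every $x$. Since $\lambda^\pm$ are mutually singular, $f^\pm$ are the positive and negative parts of $f$. By (\ref{HR}) and Vitali's theorem,
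\begin{equation}\label{vit}
H_R(\rho^\pm_{r,x})\to H_R\big(f^\pm(x)\,dy\big)\quad\text{almost everywhere and in }L^1(dx).
\end{equation}

\noindent{\it Upper bound.}
In each cube use an almost optimal cell allocation for $\lambda^+$, and a reversed one for $\lambda^-$. By (\ref{cell}) and (\ref{vit}), they contribute at most $c_*I+o(1)$ to $\LL_r$. Move the endpoints on the faces to the nearest points of a $\delta r$-net of the faces. By Minkowski's inequality, this raises $(r^{-q}\,\text{cost})^{1/q}$ by at most $\delta$. The net has at most $C\delta^{1-d}R^{-1}r^{-d}$ points. Make them relays and balance them using (\ref{connect}). Letting $r\to0$, then $R\to\infty$, and then $\delta\to0$, we obtain
\begin{equation}\label{up}
\limsup_{r\to0}\ \inf\LL_r\le c_*I .
\end{equation}

\noindent{\it Lower bound.}
Take any allocations in $\overline Q_0$ with $\LL_r$ bounded and $r\to0$. Along a subsequence, $r^{-q}$ times the cost measure converges to a measure $\xi$, and $r^d$ times the counting measure of the relays converges to a measure $\pi$.

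The paths which start in a grid cube $Q$ and never reach $\partial Q$ have mass at most $\lambda^-(Q)$. Stop the others at $\partial Q$. By (\ref{HR}), the part of $\LL_r$ located in $Q$ is at least
$$r^d\big(H_R(\rho^+_{r,x})-C_R\|\rho^-_{r,x}\|\big),\qquad x\in Q .$$
The same holds with the signs exchanged. Take the largest of these two bounds and zero. Fatou's lemma, followed by $R\to\infty$, gives $\xi+\pi\ge c_*|f|^pdx$. Replacing $r$ by $tr$ for the same allocations gives
\begin{equation}\label{allt}
t^{-q}\xi+t^d\pi\ge c_*|f|^pdx\qquad\text{for all }t>0 .
\end{equation}
If $\limsup\LL_r\le c_*I$, comparison of the total masses forces equality at $t=1$. Differentiating at $t=1$ on each Borel set then gives $q\,\xi=d\cdot\pi$, that is,
\begin{equation}\label{split}
\xi=p\,c_*|f|^pdx,\qquad\pi=(1-p)\,c_*|f|^pdx .
\end{equation}

\noindent{\it Conclusion.}
Given $n$, define $r$ by $nr^d=(1-p)c_*I$, and fix $t>1$. By (\ref{up}) and (\ref{split}), almost minimizers of $\LL_{tr}$ have fewer than $n$ relays for large $n$, and cost $(tr)^q(pc_*I+o(1))$. Letting $t\downarrow1$ gives $\limsup r^{-q}\Wn^q\le pc_*I$. So the optimal allocations satisfy $\limsup\LL_r\le c_*I$, and (\ref{split}) applies to them. Both assertions follow, with $c_{q,d}=(pc_*)^{1/q}((1-p)c_*)^{1/d}$.
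\end{proof}

We turn to $q=q_c$. Now $\alpha=a=p$, and in the unit cube Lemma~\ref{dy}(a) reads
\begin{equation}\label{crit}
D(\nu)\le C\big(N^{1/d}W_1(\nu)\big)^\alpha .
\end{equation}
Let $P_J\rho$ be obtained from $\rho$ by moving the mass of each half-open dyadic cube of side $2^{-J}$ to its centre. For a cube $Q$ with centre $z_Q$, write $\rho^Q:=\rho|_Q-\rho(Q)\delta_{z_Q}$. We shall compare $n^{1/d}\Wn$ with $D(P_J\lambda)$, and we first need three facts about the latter problem. A logarithmic lower bound for the uniform lattice is due to Bethuel [B].

\begin{lemma}\label{cut}
Let $G$ be an optimal forest in $\overline Q_0$ with $\|\partial G\|\le2$, and let $j\ge0$. Then $G=U+B$, where $\partial U$ has at most $C2^{dj}$ atoms, $\|\partial U\|\le C$, and
$$M(U)+M(B)\le M(G)+C,\qquad M_1(B)\le\sum_e|e|\min(\theta_e,2^{1-dj})\le C2^{-j}.$$
\end{lemma}
\begin{proof}
Define $L(m)$ as in Lemma~\ref{tail}, and let $X:=\sup m^\alpha L(m)$. Form $U'$ from the $(m/2)$-spines with $m/2<|\varphi_P|\le2m$. Then $M_1(U')\le CXm^{1/d}$. Subtracting $U'$ from $G$ raises no weight, and at least halves the weights in $(m,2m]$. By optimality and (\ref{crit}),
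$$cm^\alpha L(m)\le D(\partial U')\le CX^\alpha .$$
So $X\le C$, and the edges with $\theta_e>m$ have total length at most $Cm^{-\alpha}$. Integrating in $m$ gives the last inequality of the lemma.

Now let $m=2^{-dj}$, and form $U$ from the $m$-spines with $|\varphi_P|>m$. The weights of $B:=G-U$ are at most $\min(\theta_e,2m)$. The edges shared by $U$ and $B$ have total length at most $Cm^{-\alpha}$, so they contribute at most $C$ to $M(B)$. Finally, $\partial B=\partial G$ except at the endpoints of spines. There its total variation is at most $C$, by Lemma~\ref{spine}(iii) and the bound on the number of spines.
\end{proof}

\begin{lemma}\label{local}
For any graph $G$ and any open cube $Q$ of side $\ell$,
$$D\big((\partial G)^Q\big)\le M(G\cap Q)+C\ell\,|\partial G|(Q)^\alpha .$$
\end{lemma}
\begin{proof}
Decompose $G\cap Q$, without cancellation, into cycles and paths from positive to negative atoms of its boundary. Discard the cycles and the paths with both ends on $\partial Q$. The boundary inside $Q$ is unchanged, and its part on $\partial Q$ now has total variation at most $|\partial G|(Q)$. Move that part to $z_Q$ by Lemma~\ref{dy}(c).
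\end{proof}

\begin{lemma}\label{lattice}
There is $\kappa'=\kappa'(d)\in(0,\infty)$ such that, for every dyadic cube $Q$,
$$J^{-1}D\big((P_J\lambda)^Q\big)\to\kappa'\int_Q|f|^\alpha dx .$$
Under the hypothesis of (\ref{loglog}), $D(P_J\lambda)=\kappa'JI+O(1)$.
\end{lemma}
\begin{proof}
{\it The uniform lattice.} Let $\Lambda_J:=P_J(dx|_{Q_0})$, $z:=z_{Q_0}$ and $E_J:=D(\Lambda_J-\delta_z)$. Let $j\le J$, and let $Q$ range over the open dyadic cubes of side $\ell=2^{-j}$. By scaling, $\sum_QD(\Lambda_J^Q)=E_{J-j}$. Hence $E_J\le E_j+E_{J-j}$.

Conversely, split an optimal forest for $E_J$ by Lemma~\ref{cut}, and put $\nu:=\partial U+\delta_z$. Then $\Lambda_J=\nu+\partial B$. Since $W_1(\Lambda_j-\nu)\le C\ell$, (\ref{crit}) gives $E_j\le M(U)+C$. If $\nu$ has $N_Q$ atoms in $Q$, Lemmas~\ref{local} and \ref{dy}(a) give
$$E_{J-j}\le M(B)+C\ell\sum_Q\Big(|\partial B|(Q)^\alpha+(N_Q+1)^{1/d}|\nu|(Q)^\alpha\Big)\le M(B)+C,$$
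where the last step is H\"older's inequality. Thus $|E_J-E_j-E_{J-j}|\le C$. Fekete's lemma, applied to $E_J$ and to $C-E_J$, yields $E_J=\kappa'J+O(1)$.

To see that $\kappa'>0$, test $\partial B$ with the distance to the atoms of $\nu$. This gives $M_1(B)\ge c2^{-j}$ for $j\le J-C$. Since $\sum_j2^j\min(\theta,2^{1-dj})\le C\theta^\alpha$, summation over $j$ gives $E_J\ge c(J-C)$.

{\it Locally constant densities.} For some $\eps>0$, at most $C2^{j(d-\eps)}$ closed dyadic cubes of side $2^{-j}$ meet $\Sigma$. Consider the maximal dyadic cubes $K$ whose closures miss $\Sigma$, and let $2^{-j_K}$ be their sides. Those with $j_K=j$ have total volume at most $C2^{-j\eps}$. By scaling,
$$\sum_{j_K\le J}D\big((P_J\lambda)^K\big)=\sum_{j_K\le J}E_{J-j_K}\int_K|f|^\alpha dx=\kappa'JI+O(1).$$
By Lemma~\ref{local}, this sum is at most $D(P_J\lambda)+CI$. On the other hand, $P_J\lambda-\sum_{j_K\le J}(P_J\lambda)^K$ is transported by the dyadic edges joining the cubes which meet $\Sigma$ to their children. As in (\ref{dyadic}), they cost at most $C\sum_j2^{-j\eps/d}$. This proves the second assertion.

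{\it General measures.} By scaling it suffices to treat $Q=Q_0$ and a measure which need not be balanced. The dyadic construction stopped at level $J$ gives $D((P_J\rho)^{Q_0})\le CJ\|\rho\|^\alpha$ for any $\rho$. It gives $o(J)$ if $\rho$ is carried by a compact null set, since then $N_h=o(h^{-d})$. Now write the measure as the sum of a dyadic step function, a measure on a compact null set, and a remainder of small total variation. The previous case and the subadditivity of $D$ give the first assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Put $X_n:=n^{1/d}\Wn$ and $\kappa_d:=\kappa'/(d\log2)$. Choose $J$ with $2^{dJ}\le n/\log n<2^{d(J+1)}$. By Lemma~\ref{lattice}, both statements about $\Wn$ follow from
\begin{equation}\label{compare}
X_n=D(P_J\lambda)+O(1).
\end{equation}

\noindent{\it Upper bound.}
Put relays at the centres of the cubes of side $2^{-J}$. Let $\lambda^+$ hop to $P_J\lambda^+$, and $P_J\lambda^-$ to $\lambda^-$. Subdivide an optimal forest for $P_J\lambda$ with the remaining relays. By (\ref{sub}),
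\begin{equation}\label{upper}
\Wn^q\le D(P_J\lambda)^q\,(n-3\cdot2^{dJ})^{1-q}+C2^{-Jq}.
\end{equation}
Here $q-1=q/d$, and $D(P_J\lambda)$ is comparable to $\log n$ because $I>0$. Hence $X_n^q\le D(P_J\lambda)^q+C(\log n)^{q-1}$, and so $X_n\le D(P_J\lambda)+C$.

\medskip\noindent{\it Lower bound.}
Let $s:=X_n/n$, so that $s\le C2^{-dJ}$. Let $y:=s^{1-q}w_0$, where $w_0$ is the cost of the outer hops. Young's inequality gives
$$\theta_e^\alpha|e|\le\alpha s^{1-q}\theta_e|e|^q+(1-\alpha)s .$$
Summing over the fewer than $n$ edges of $G_n$,
$$M(G_n)+\alpha y\le\alpha s^{1-q}\Wn^q+(1-\alpha)ns=X_n .$$
By (\ref{outer}), $W_1(\lambda-\partial G_n)\le y^\alpha s^{1/d}\le Cy^\alpha2^{-J}$. Apply Lemma~\ref{cut}, with $j=J$, to an optimal forest for $\partial G_n$. Then $M(U)\le M(G_n)+C$ and $W_1(P_J\lambda-\partial U)\le C(1+y^\alpha)2^{-J}$. By (\ref{crit}),
$$D(P_J\lambda)\le M(G_n)+C(1+y^\alpha)^\alpha\le M(G_n)+\alpha y+C\le X_n+C .$$
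This proves (\ref{compare}).

\medskip\noindent{\it The density of the relays.}
Along a subsequence, $\pi_n$ and the cost measure divided by $\Wn^q$ converge to measures $\pi$ and $\xi$ of mass at most $1$. Let $G'$ consist of the edges of $G_n$ of length at most $\Wn$. The other edges satisfy $\sum\theta_e|e|\le\Wn^{1-q}\Wn^q=\Wn$. By (\ref{outer}) and (\ref{crit}),
$$D(P_J\lambda-\partial G')\le C(\log n)^\alpha=o(\log n).$$
Complete $G'$ at this cost to a graph with boundary $P_J\lambda$. For each open dyadic cube $Q$, Lemmas~\ref{local} and \ref{lattice} then give
$$\liminf\frac{M(G'\cap Q)}{X_n}\ge\frac1I\int_Q|f|^\alpha dx .$$
Since $G'$ is a forest, the number of its edges meeting $Q$ is at most the number of relays within distance $\Wn$ of $Q$. By H\"older's inequality, the left side is at most $\xi(\overline Q)^\alpha\pi(\overline Q)^{1-\alpha}$. Young's inequality and differentiation of measures now give
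$$\alpha t^{-q}\xi+(1-\alpha)t^d\pi\ge I^{-1}|f|^\alpha dx\qquad\text{for all }t>0 .$$
As after (\ref{allt}), equality holds at $t=1$, and differentiation in $t$ gives $\xi=\pi=I^{-1}|f|^\alpha dx$.
\end{proof}

\begin{remark}\label{easy}
Inequality (\ref{upper}) holds for every $q>1$. If $q<q_c$, we can choose $J$ with $n^{1-\alpha}\ll2^J\ll n^{1/d}$. Then
$$D(\partial G_n)\le n^{1-\alpha}\Wn\le D(P_J\lambda)+o(1).$$
By the weak continuity of $D$ [X], the limit formula of Theorem~\ref{old} therefore holds for all $\lambda^\pm$ in this range.
\end{remark}

\begin{center}{\bf References}\end{center}
\begin{description}
\item{[B]} F. Bethuel, {\it A counterexample to the weak density of smooth maps between manifolds in Sobolev spaces}, Invent. Math. {\bf 219} (2020); arXiv:1401.1649
\item{[BCM]} M. Bernot, V. Caselles and J.-M. Morel, {\it Optimal Transportation Networks}, Lecture Notes in Math. {\bf 1955}, Springer (2009)
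\item{[BJR]} G. Bouchitt\'e, C. Jimenez and M. Rajesh, {\it Asymptotique d'un probl\`eme de positionnement optimal}, C. R. Math. Acad. Sci. Paris {\bf 335} (2002)
\item{[CDM]} M. Colombo, A. De Rosa and A. Marchese, {\it On the well-posedness of branched transportation}, Comm. Pure Appl. Math. {\bf 74} (2021); arXiv:1904.03683
\item{[CFM]} A. Chambolle, L. Ferrari and B. Merlet, {\it Strong approximation in $h$-mass of rectifiable currents under homological constraint}, Adv. Calc. Var. {\bf 14} (2021); arXiv:1806.05046
\item{[CFMB]} F. Colaiori, A. Flammini, A. Maritan and J. R. Banavar, {\it Analytical and numerical study of optimal channel networks}, Phys. Rev. E {\bf 55} (1997)
\item{[DS]} G. Devillanova and S. Solimini, {\it On the dimension of an irrigable measure}, Rend. Semin. Mat. Univ. Padova {\bf 117} (2007)
\item{[F]} G. N. Frederickson, {\it Data structures for on-line updating of minimum spanning trees, with applications}, SIAM J. Comput. {\bf 14} (1985)
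\item{[G]} E. N. Gilbert, {\it Minimum cost communication networks}, Bell System Tech. J. {\bf 46} (1967)
\item{[GL]} S. Graf and H. Luschgy, {\it Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. {\bf 1730}, Springer (2000)
\item{[Gr]} P. M. Gruber, {\it Optimum quantization and its applications}, Adv. Math. {\bf 186} (2004)
\item{[MS]} J.-M. Morel and F. Santambrogio, {\it Comparison of distances between measures}, Appl. Math. Lett. {\bf 20} (2007)
\item{[OS]} E. Oudet and F. Santambrogio, {\it A Modica--Mortola approximation for branched transport and applications}, Arch. Ration. Mech. Anal. {\bf 201} (2011)
\item{[PP]} P. Pegon and M. Petrache, {\it Optimal quantization with branched optimal transport distances}, arXiv:2309.08677
\item{[W1]} G. Wolansky, {\it Limit theorems for optimal mass transportation and applications to networks}, arXiv:0908.0266
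\item{[W2]} G. Wolansky, {\it From optimal transport to optimal networks}, arXiv:1901.10924
\item{[X]} Q. Xia, {\it Optimal paths related to transport problems}, Commun. Contemp. Math. {\bf 5} (2003), 251--279
\end{description}
\end{document}
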